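\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jt}{\langle\theta\rangle}

\title{Sharp Total-Variation Gaussian Approximation for Constant-Stepsize SGD with Discrete or Singular Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
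We ask whether the invariant law of constant-stepsize SGD is close to its Gaussian limit in total variation when the additive Markov noise has no density. For a quadratic objective, this question contains the open problem of whether all Bernoulli convolutions with parameter near one are absolutely continuous. We give a positive answer for every analytic, smooth and strongly convex objective that does not split off a one-dimensional quadratic. The result holds in every dimension, for every bounded uniformly ergodic noise with nondegenerate long-run covariance, and at every sufficiently small stepsize $\alpha$. For each finite $p\ge1$, the scaled stationary iterate has a density within $O(\sqrt\alpha)$ of the Gaussian density in $L^p$. The total-variation rate is sharp. We also show that, from almost every starting point near the minimizer, the iterate reaches equilibrium at resolutions far finer than its contraction scale.
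\end{abstract}

\section{Introduction}
With a fixed stepsize, stochastic gradient descent (SGD) settles into an invariant law around the minimizer. We study the fine structure of this law for
\begin{equation}
X_{k+1}=X_k-\alpha\nabla f(X_k)+\alpha\xi(Z_k).
\label{eq:sgd}
\end{equation}
Here $f:\R^d\to\R$ is strongly convex with minimizer $x_\star$, and $\xi$ is a centered function of an exogenous Markov chain $(Z_k)$. Let $X_\alpha$ be the stationary iterate, and put $Y_\alpha=(X_\alpha-x_\star)/\sqrt\alpha$ and $H=\nabla^2f(x_\star)$. As $\alpha\downarrow0$, the law of $Y_\alpha$ tends to $\gamma=\mathcal N(0,\Sigma)$, where
\[
H\Sigma+\Sigma H=\Sigma_M,
\qquad
\Sigma_M=\sum_{\ell\in\mathbb Z}\E[\xi(Z_0)\xi(Z_\ell)^\top].
\]

Seo \cite{Seo} proved that the $W_1$ error is $O(\sqrt\alpha)$ and gave a four-state noise that attains this order. The lower bound uses a bounded test function, so it also holds in total variation. The upper bound does not transfer in this way. Its smoothing comes from an auxiliary Gaussian initial condition, which the contraction later erases. With the four-state noise, every finite-time law from a fixed starting point has finite support. Can the invariant law nevertheless be $O(\sqrt\alpha)$-close to $\gamma$ in total variation?

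\paragraph{Main contribution.}
We show that the nonlinearity of $\nabla f$ supplies the missing smoothing. If $f$ is analytic and its Hessian has no constant eigenpair, then the total-variation error is $O(\sqrt\alpha)$ at every small stepsize (Theorem~\ref{thm:main}). The noise assumptions are exactly those of \cite{Seo}. No independence, arithmetic, separation or condition-number hypothesis is needed. The argument also gives a finite-time theorem below the contraction scale (Theorem~\ref{thm:digits}), and the four-state noise shows that the rate is sharp (Theorem~\ref{thm:lower}).

\paragraph{Proof architecture.}
We divide the frequencies of $X_\alpha$ into three ranges. Up to $\alpha^{-3/4}$, a generator expansion identifies the Gaussian. Up to any fixed power of $1/\alpha$, commutators of update maps give rapid Fourier decay, both for the iterate and for the Taylor coefficients of the flow. The main step treats all higher frequencies. We place a random polynomial map of high degree at the output of the flow, where contraction makes it almost invisible. We then move it to the input, where it makes many trajectories nearly independent. The gain grows with the degree, while the cost does not.

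\paragraph{Related work.}
Wasserstein bounds for $Y_\alpha$ appear in \cite{Wang,Seo,ZhangXie}. Li and Wu \cite{LiWu} obtain total-variation bounds for least-squares SGD with independent Gaussian regression errors, which make the iterate conditionally Gaussian. The discrete-time H\"ormander theory of Rey \cite{Rey} assumes that the noise has a Lebesgue component. Appendix~\ref{app:related} compares our results with work on absolute continuity of stationary measures and credits the ideas we borrow.

\section{Problem setup and main results}
We write $|\cdot|$ for Euclidean norms and $\norm{\cdot}_p$ for Lebesgue norms. Constants $C$ and $c$ are independent of $\alpha$ and may vary between occurrences. A quantity is $O(\alpha^\infty)$ if it is $O(\alpha^N)$ for every $N$. Let $g$ be the density of $\gamma$.

\paragraph{Objective assumptions.}
Let $f$ be real-analytic on $\R^d$ with a Lipschitz Hessian, and suppose that
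\begin{equation}
mI\preceq\nabla^2f(x)\preceq LI\quad\text{for all }x,\qquad 0<m\le L.
\label{eq:f}
\end{equation}
The nonlinearity condition is that
\begin{equation}
\text{no $v\ne0$ and $\lambda\in\R$ satisfy $\nabla^2f(x)v=\lambda v$ for all $x$.}
\label{eq:nonquad}
\end{equation}
Equivalently, $f$ is not the sum of a quadratic in one orthonormal coordinate and a function of the others. For $d=1$, this says that $f$ is not quadratic. The ridge-logistic objective $\frac m2|x|^2+\sum_i\log(1+e^{-a_i\cdot x})$ satisfies \eqref{eq:nonquad} whenever the $a_i$ span $\R^d$. Indeed, $v^\top\nabla^2f(sv)v$ exceeds $m|v|^2$ at $s=0$ and tends to $m|v|^2$ as $s\to\infty$.

\paragraph{Markovian noise assumptions.}
The chain has a Polish state space, kernel $P$ and invariant law $\pi$. For some $C_Z,b<\infty$ and $\rho<1$,
\begin{equation}
\sup_z\norm{P^k(z,\cdot)-\pi}_{\TV}\le C_Z\rho^k,
\qquad \pi\xi=0,\qquad \sup_z|\xi(z)|\le b,\qquad \Sigma_M\succ0.
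\label{eq:noise}
\end{equation}
For small $\alpha$, the pair $(X_k,Z_k)$ has a unique invariant law. It is realized on a two-sided stationary chain and satisfies $|X_\alpha-x_\star|\le b/m$ \cite{Seo}. Let $B$ be the closed ball with center $x_\star$ and radius $R=b/m+1$.

\begin{theorem}[Gaussian approximation of the stationary density]
\label{thm:main}
Assume \eqref{eq:f}--\eqref{eq:noise} and let $1\le p<\infty$. There are $\alpha_p>0$ and $C_p<\infty$, depending on $p,f,P,\xi$, such that for every $0<\alpha\le\alpha_p$ the vector $Y_\alpha$ has a density $g_\alpha$ with
\[
\norm{g_\alpha-g}_p\le C_p\sqrt\alpha.
\]
In particular, $\norm{\Law(X_\alpha)-\mathcal N(x_\star,\alpha\Sigma)}_{\TV}\le C_1\sqrt\alpha$ for every $0<\alpha\le\alpha_1$.
\end{theorem}

Let $X_n^x$ be the iterate started from $X_0=x$ and $Z_0\sim\pi$. Write $[y]_h=h\lfloor y/h\rfloor$ for coordinatewise rounding. Two runs with the same noise remain at least $e^{-2L\alpha n}|x-x'|$ apart, so synchronous coupling gives no information at finer resolutions. The next theorem reaches any fixed power of that scale.

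\begin{theorem}[Equilibrium below the contraction scale]
\label{thm:digits}
Assume \eqref{eq:f}--\eqref{eq:noise}. For every $K>0$ there is $c>0$ such that the following holds for all sufficiently small $\alpha$. For Lebesgue-almost every $x\in B$ and all large $n$,
\[
\sup_{h\ge e^{-K\alpha n}}\norm{\Law([X_n^x]_h)-\Law([X_\alpha]_h)}_{\TV}\le e^{-c\alpha n}.
\]
\end{theorem}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let $f(x)=x^2+\cos x$. Let $Z_k=(\eta_{k-1},\eta_k)$ and $\xi(Z_k)=\eta_k(3-\eta_{k-1})/2$, with independent Rademacher variables $\eta_k$. Then \eqref{eq:f}--\eqref{eq:noise} hold, and
\[
\liminf_{\alpha\downarrow0}\alpha^{-1/2}\norm{\Law(Y_\alpha)-\gamma}_{\TV}\ge\tfrac3{16}e^{-5/8}.
\]
\end{theorem}

We neither prove nor disprove the conclusion of Theorem~\ref{thm:main} when \eqref{eq:nonquad} fails. Proving it for any one such objective would show that all Bernoulli convolutions with parameter near one are absolutely continuous (Appendix~\ref{app:lower}). Our stepsize thresholds come from compactness arguments and are not explicit.

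\section{Three frequency ranges}
From now on, $x_\star=0$, $\alpha\le1/(2L)$, $\mu=\Law(X_\alpha)$ and $\nu_{n,x}=\Law(X_n^x)$. Define
\[
\phi_z(x)=x-\alpha\nabla f(x)+\alpha\xi(z),
\qquad
\Phi_{k,l}=\phi_{Z_{l-1}}\circ\dots\circ\phi_{Z_k}.
\]
These maps are diffeomorphisms of $\R^d$ that send $B$ and $2B$ into themselves. With $T=\alpha(l-k)$,
\begin{equation}
\norm{D\Phi_{k,l}}\le e^{-mT},\qquad
\norm{(D\Phi_{k,l})^{-1}}\le e^{2LT},\qquad
|\Phi_{k,l}(x)|\le b/m+e^{-mT}|x|.
\label{eq:flow}
\end{equation}
On a fixed ball, each derivative of $\Phi_{k,l}$ is bounded uniformly in $\alpha,k,l$. This follows by induction on $j$ from the chain-rule bound $\norm{D^j\Phi_{k,l+1}}\le(1-m\alpha)\norm{D^j\Phi_{k,l}}+C_j\alpha$.

Decompose $\R^d$ orthogonally into minimal subspaces $E_i$ invariant under all the Hessians of $f$, and choose adapted orthonormal coordinates. Then $f=\sum_if_i$, with $f_i$ a function on $E_i$. By \eqref{eq:nonquad}, no $f_i$ is quadratic. Call a map or vector field \emph{split} if its $E_i$-component depends only on the $E_i$-variable, for every $i$. All the maps $\Phi_{k,l}$ are split.

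For an integer $J$, let $\cJ$ be the space of split polynomial maps of degree at most $J$. The \emph{jet} $j_x\Phi\in\cJ$ is the degree-$J$ Taylor polynomial of $h\mapsto\Phi(x+h)$. Put $\jt=1+|\theta|$.

\begin{proposition}[Low frequencies]
\label{prop:low}
For every multi-index $\beta$ and every $N$,
\[
\bigl|\partial_\theta^\beta\bigl(\E e^{\ii\theta\cdot Y_\alpha}-e^{-\theta^\top\Sigma\theta/2}\bigr)\bigr|\le C\sqrt\alpha\,\jt^{-N},
\qquad |\theta|\le\alpha^{-1/4}.
\]
Every moment of $Y_\alpha$ is bounded as $\alpha\downarrow0$.
\end{proposition}

\begin{proposition}[Polynomial frequencies]
\label{prop:window}
Let $n_0=\lfloor1/(\alpha\log(1/\alpha))\rfloor$.

(a) For each $J\ge1$ there is $A_J$ such that, for every $A\ge A_J$,
\[
\E_z\sup_{x\in2B}\bigl|\E_z[e^{\ii\theta\cdot j_x\Phi_{0,n_0}}\mid Z_{n_0}]\bigr|=O(\alpha^\infty)
\]
uniformly in $z$ and in $\theta\in\cJ$ with $\alpha^{-A_J}\le|\theta|\le\alpha^{-A}$.

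(b) For every $A\ge1$, $\E e^{\ii\theta\cdot X_\alpha}=O(\alpha^\infty)$ uniformly in $\alpha^{-2/3}\le|\theta|\le\alpha^{-A}$.
\end{proposition}

Fix a real even Schwartz function $\varphi$ whose Fourier transform equals one on $|\theta|\le1/2$ and vanishes for $|\theta|\ge1$. Put $\varphi_t(x)=t^d\varphi(tx)$ and $\psi_t=\varphi_{2t}-\varphi_t$.

\begin{proposition}[All higher frequencies]
\label{prop:high}
For each $K>0$ there is $c_K>0$ with the following property. For every $\varepsilon>0$ there is $A_*$ such that, for all sufficiently small $\alpha$ and all $t\ge\alpha^{-A_*}$,
\begin{gather}
\frac1{|B|}\int_B\norm{\nu_{n,x}*\psi_t}_1\dd x\le t^{-c_K}
\quad\text{whenever }e^{K\alpha n}\ge t,
\label{eq:high-finite}\\
\norm{\mu*\psi_t}_1\le t^{-c_K},
\qquad
\norm{\mu*\psi_t}_\infty\le t^{\varepsilon}.
\label{eq:high-stat}
\end{gather}
\end{proposition}

Appendix~\ref{app:guide} is a guide to Proposition~\ref{prop:high}. The three propositions are proved in Appendices~\ref{app:low}--\ref{app:high}.

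\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:digits}}
With $t_l=2^l\alpha^{-3/4}$, we have $\mu=\mu*\varphi_{t_0}+\sum_{l\ge0}\mu*\psi_{t_l}$ in the sense of distributions. The rescaling $x=\sqrt\alpha y$ does not increase $L^p$ norms of densities. We may therefore estimate the terms of the series before rescaling.

\paragraph{Step 1: identify the Gaussian.}
After rescaling, the first term has Fourier transform $\hat\varphi(\alpha^{1/4}\theta)\E e^{\ii\theta\cdot Y_\alpha}$. By Proposition~\ref{prop:low}, this differs from the transform of $g$ by $O(\sqrt\alpha)$ in every Schwartz seminorm. The first term is therefore within $C\sqrt\alpha(1+|y|)^{-d-1}$ of $g(y)$.

\paragraph{Step 2: sum the high frequencies.}
Apply Proposition~\ref{prop:high} with $K=1$ and $\varepsilon=c_1/(2p)$, and enlarge $A_*$ so that $A_*\ge2p/c_1$. Interpolation in \eqref{eq:high-stat} gives $\norm{\mu*\psi_t}_p\le t^{-c_1/(2p)}$. The terms with $t_l\ge\alpha^{-A_*}$ thus have total $L^p$ norm $O(\alpha)$.

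\paragraph{Step 3: sum the remaining frequencies.}
There are $O(\log(1/\alpha))$ other terms. By Proposition~\ref{prop:window}(b) and Fourier inversion, each has supremum norm $O(\alpha^\infty)$. Outside $B$, the support bound for $\mu$ gives $|\mu*\psi_t(x)|\le C_Nt^{d-N}(|x|-b/m)^{-N}$. These terms contribute $O(\alpha^\infty)$ in $L^p$. Hence the series converges in $L^p$, and its sum is a density for $\mu$. This proves Theorem~\ref{thm:main}.

\paragraph{Step 4: pass to finite time.}
We may assume $K\ge m$. Fix a small $\alpha$, so that $\mu$ has an $L^2$ density. In this step, $C$ may depend on $\alpha$. Put $T=\alpha n$ and $s=e^{mT/2}$, and choose $S\in s2^{\mathbb N}$ with $e^{2KT}\le S<2e^{2KT}$. Summing over dyadic multiples $t$ of $s$,
\[
\nu_{n,x}*\varphi_S-\mu=(\nu_{n,x}-\mu)*\varphi_s+\sum_{s\le t<S}\nu_{n,x}*\psi_t-\sum_{t\ge s}\mu*\psi_t.
\]
The first term has $L^1$ norm at most $CsW_1(\nu_{n,x},\mu)\le Ce^{-mT/2}$. Let $e_n(x)=\norm{\nu_{n,x}*\varphi_S-\mu}_1$. Proposition~\ref{prop:high}, with $3K$ in place of $K$, gives $\int_Be_n\le Ce^{-c'T}$ for large $n$, with $c'>0$ independent of $\alpha$. By Borel--Cantelli, almost every $x$ satisfies $e_n(x)\le e^{-c'T/2}$ eventually.

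Let $E$ be a union of grid cubes of side $h\ge e^{-KT}$, and put $v(y)=(1-e^{3KT/2}\operatorname{dist}(y,E))_+$. Then $\norm{v*\varphi_S-v}_\infty\le Ce^{-KT/2}$. The set $B\cap\{v>0\}\setminus E$ has volume at most $Ce^{-KT/2}$, so its $\mu$-measure is at most $Ce^{-KT/4}$. Therefore
\[
\nu_{n,x}(E)\le\int v\dd\nu_{n,x}\le\mu(E)+e_n(x)+Ce^{-KT/4}.
\]
Taking the supremum over $E$ and $h$ proves Theorem~\ref{thm:digits}.

\appendix

\section{Connections with recent absolute-continuity results}
\label{app:related}
Bernoulli convolutions with parameter in $(1/2,1)$ are absolutely continuous outside a set of dimension zero \cite{Shmerkin} and for certain algebraic parameters \cite{Varju}. A recent preprint covers all rational parameters in this interval \cite{Rational}. For nonlinear contractions of the line, transversality gives absolute continuity at almost every parameter \cite{BSSS}. For M\"obius maps, Kittle \cite{Kittle} gives a criterion involving entropy and separation, and Paik and Shmalo \cite{PS} announce the sharp entropy threshold under exponential separation. Theorem~\ref{thm:main} covers a whole interval of parameters and allows nonconformal maps driven by dependent noise.

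Algom, Rodriguez Hertz and Wang \cite{ARW} use nonlinearity to remove exceptional parameters for convolutions and projections of self-conformal measures. We share with them, and with \cite{Kittle,PS}, the reduction to $L^1$ bounds at individual scales.

Several other ideas have precedents. Appendix~\ref{app:low} uses the Poisson correctors of \cite{Seo}. Appendix~\ref{app:brackets} uses the graded algebra of leading terms from the Lie--Cartan theory \cite{SS}. Appendix~\ref{app:window} adapts the Solovay--Kitaev commutator method, used for mixing on compact groups in \cite{Dolgopyat,VarjuCompact}. The contraction of higher Taylor coefficients under pullback also underlies the dual system of \cite{BKT}. Lemma~\ref{lem:multi} is an elementary relative of estimates for averages over many-parameter families of curves \cite{Zahl}.

\section{Reader's guide to the high-frequency proof}
\label{app:guide}
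To study frequency $t$, let $\Psi$ be the composition of roughly the last $\kappa\log t/\alpha$ updates. We bound the probability that the graph of $\Psi$ correlates with a given function oscillating at frequency $t$. An independent random polynomial map $\fb$ of degree $J$ enters in three ways.
\begin{center}
\begin{tabular}{lll}
\hline
Operation & Reason & Factor in the probability\\
\hline
Replace $\Psi$ by $\fb\circ\Psi$ & $\Psi$ has a tiny range & $t^{2D_1}$\\
Move $\fb$ to the input & Proposition~\ref{prop:window}(a) & $t^{C_J/A}$\\
Average over $\fb$ & polynomial interpolation & $t^{d-J/800}$\\
\hline
\end{tabular}
\end{center}
Here $A\log(1/\alpha)/\alpha$ is the length of a block. The exponent $D_1$ is independent of $J$, and $C_J$ is independent of $A$. We can therefore choose the parameters in the order $\kappa,D_1,J,A,\alpha$. Notation introduced within an appendix is local to it.

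\section{Proof of the low-frequency approximation}
\label{app:low}
We use the following facts from \cite{Seo}. The function $V=\sum_{j\ge0}P^j\xi$ is bounded and satisfies $V-PV=\xi$. Given $Z_0$, the vector $D=V(Z_1)-PV(Z_0)$ is centered with covariance $\mathcal C(Z_0)$, and $\pi\mathcal C=\Sigma_M$.

In stationarity, put $\tilde Y_k=X_k/\sqrt\alpha+\sqrt\alpha V(Z_k)$. Then
\[
\Delta:=\tilde Y_1-\tilde Y_0=\sqrt\alpha D-\alpha G(\tilde Y_0,Z_0),
\qquad
G(y,z)=\alpha^{-1/2}\nabla f(\sqrt\alpha y-\alpha V(z)).
\]
We have $y\cdot G\ge m|y|^2-C\sqrt\alpha|y|$ and $|G|\le C(1+|y|)$. For small $\alpha$, Taylor's formula gives
\[
\E[|\tilde Y_1|^{2k}\mid\tilde Y_0,Z_0]\le(1-m\alpha)|\tilde Y_0|^{2k}+C_k\alpha.
\]
Since $\tilde Y_0$ is bounded for each $\alpha$, stationarity yields the uniform moment bounds.

Call a family $a=a_\alpha(y,z)$, defined for $|y|\le R/\sqrt\alpha$, a \emph{symbol} if it and each of its $y$-derivatives are bounded by polynomials in $|y|$, uniformly in $\alpha$ and $z$. For example, $(G-Hy)/\sqrt\alpha$ is a symbol. Put $\cE(a)=\E[a(\tilde Y_0,Z_0)e^{\ii\theta\cdot\tilde Y_0}]$. We claim that, for every symbol and every $N$,
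\begin{equation}
\cE(a)=O(\jt^{-N}),\qquad|\theta|\le\alpha^{-1/4}.
\label{eq:symbol}
\end{equation}

The case $N=0$ follows from the moment bounds. Assume \eqref{eq:symbol} for some $N$ and all symbols. Stationarity and Taylor's formula, with $\Delta$ held fixed under differentiation, give
\[
\cE(a)=\sum_{l=0}^{k}\frac1{l!}\E\bigl[e^{\ii\theta\cdot\tilde Y_0}(\Delta\cdot(\nabla+\ii\theta))^la(\tilde Y_0,Z_1)\bigr]+O(\alpha^{(k+1)/4}).
\]
We take $k$ large enough that the remainder is negligible. After conditioning on $(\tilde Y_0,Z_0)$, the $l$th term has the form $\alpha^{l/2}\sum_{|\beta|\le l}\theta^\beta\cE(a_\beta)$ with symbols $a_\beta$. It is therefore $O(\alpha^{l/2}\jt^{l-N})$. The zeroth term is $\cE(Pa)$. Applying the expansion to the symbol $\sum_{j\ge0}P^j(a-\pi a)$ gives
\begin{equation}
\cE(a-\pi a)=O(\sqrt\alpha\jt^{1-N}).
\label{eq:centered}
\end{equation}

If $a$ does not depend on $z$, the zeroth term cancels the left side. Divide by $\alpha$, replace $G$ by $Hy$, and use \eqref{eq:centered} to replace $\mathcal C$ by $\Sigma_M$. With $\mathcal A=-Hy\cdot\nabla+\frac12\operatorname{tr}(\Sigma_M\nabla^2)$, we obtain
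\begin{equation}
\E\bigl[\mathcal A(ae^{\ii\theta\cdot y})(\tilde Y_0)\bigr]=O(\sqrt\alpha\jt^{3-N}).
\label{eq:generator}
\end{equation}
The left side is $-\frac12\theta^\top\Sigma_M\theta\,\cE(a)+O(\jt^{1-N})$, and $\sqrt\alpha\jt^2\le4$. Since $\Sigma_M\succ0$, this gives $\cE(a)=O(\jt^{-N-1})$. Equation~\eqref{eq:centered} extends the bound to all symbols and closes the induction. Thus \eqref{eq:symbol} and \eqref{eq:generator} hold for every $N$.

Let $u(\theta)=\cE(1)$ and
\[
r(\theta)=\E[\mathcal Ae^{\ii\theta\cdot y}(\tilde Y_0)]=-H\theta\cdot\nabla u(\theta)-\tfrac12\theta^\top\Sigma_M\theta\,u(\theta).
\]
Then $r(0)=0$, and \eqref{eq:generator} with $a=(\ii y)^\beta$ gives $\partial^\beta r=O(\sqrt\alpha\jt^{-N})$ for all $\beta,N$. Set $\Sigma_s=\int_0^se^{-vH}\Sigma_Me^{-vH}\dd v$. Differentiating $e^{-\theta^\top\Sigma_s\theta/2}u(e^{-sH}\theta)$ in $s$ yields
\[
e^{-\theta^\top\Sigma\theta/2}-u(\theta)=\int_0^\infty e^{-\theta^\top\Sigma_s\theta/2}\,r(e^{-sH}\theta)\dd s.
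\]
For $s\le1$, the decay in $\theta$ comes from $r$. For $s\ge1$, it comes from the Gaussian factor, while $r(e^{-sH}\theta)$ and its $\theta$-derivatives are $O(\sqrt\alpha e^{-ms}\jt)$. This proves the required estimate for $\tilde Y_0$.

Finally, expand $y^\beta e^{\ii\theta\cdot y}$ at $Y_\alpha=\tilde Y_0-\sqrt\alpha V(Z_0)$ to high order about $\tilde Y_0$. By \eqref{eq:symbol}, the expectation changes by $O(\sqrt\alpha\jt^{-N})$. Proposition~\ref{prop:low} follows.

\section{Brackets generated by a nonquadratic objective}
\label{app:brackets}
A \emph{bracket of type $(i,j)$} is an iterated Lie bracket with $i$ entries equal to the drift $-\nabla f$ and $j\ge1$ entries among $\partial_1,\dots,\partial_d$. Its length is $i+j$. The fields $\partial_k$ themselves have type $(0,1)$. Analyticity and \eqref{eq:nonquad} are used only through the next lemma.

\begin{lemma}[Brackets of prescribed length span all jets]
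\label{lem:brackets}
For every $J$ there is $\ell_J$ such that, for all $x\in2B$ and all integers $n\ge1$, the jets at $x$ of the brackets with length in $[n,n+\ell_J]$ span $\cJ$.
\end{lemma}

\begin{proof}
Let $\mathfrak g$ be the span of all brackets. It is a Lie algebra of split fields, normalized by $\nabla f$. It contains the constants and $\partial^\beta\nabla f$ for $|\beta|\ge1$. Fix $x$ and use the displacement $h$ from $x$ as coordinate. Let $\fl_k$ consist of the degree-$k$ Taylor terms of those fields in $\mathfrak g$ whose lower terms vanish. Then $[\fl_k,\fl_l]\subset\fl_{k+l-1}$. Steps 1--3 show that $\fl_k$ contains every homogeneous field of degree $k$ on a given $E_i$.

\emph{Step 1: find two rank-one fields.}
The function $f_i$ is not a polynomial, because a polynomial with bounded Hessian is quadratic. Hence the support of the tempered distribution $\hat f$ contains some $\zeta\in E_i\setminus\{0\}$.

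Every linear functional on 2-jets at $x$ has the form $V\mapsto(Q(\partial)\cdot V)(x)$, where $Q$ is a vector of polynomials of degree at most two. Suppose that it annihilates $\mathfrak g$. Then all derivatives of positive order of the analytic function $Q(\partial)\cdot\nabla f$ vanish at $x$, so this function is constant. Taking Fourier transforms gives $Q(\ii\zeta)\cdot\zeta=0$. Thus the functional also annihilates $e^{\ii\zeta\cdot h}\zeta$. By duality, the 2-jets of $\sin(\zeta\cdot h)\zeta$ and $\cos(\zeta\cdot h)\zeta$ are attained in $\mathfrak g$. Choosing the coordinate $h_1$ along $\zeta$, we get $h_1\partial_1\in\fl_1$ and $h_1^2\partial_1\in\fl_2$.

\emph{Step 2: obtain all linear fields.}
View $\fl_1$ as a Lie algebra of matrices. It contains $\partial^\beta\nabla^2f(x)$ for $|\beta|\ge1$ and is normalized by $\nabla^2f(x)$. By analyticity, every Hessian $S=\nabla^2f(y)$ lies in the span of these matrices, so it normalizes $\fl_1$.

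Let $E\subset E_i$ be maximal with $\zeta\in E$ and $\mathfrak{gl}(E)\subset\fl_1$. Let $\Pi$ be the orthogonal projection onto $E$. The sum and difference of $[\Pi,S]$ and $[\Pi,[\Pi,S]]$ show that $\Pi^\perp S\Pi$ and its transpose belong to $\fl_1$. If $E\ne E_i$, minimality of $E_i$ gives a Hessian $S$ and a unit vector $v\in E$ with $w=\Pi^\perp Sv\ne0$. For every $u\in E$, the algebra then contains
\[
[\Pi^\perp S\Pi,vu^\top]=wu^\top,\qquad
[uv^\top,\Pi S\Pi^\perp]=uw^\top,\qquad
[wv^\top,vw^\top]=ww^\top-|w|^2vv^\top.
\]
It therefore contains $\mathfrak{gl}(E+\R w)$, contradicting maximality. Hence $\mathfrak{gl}(E_i)\subset\fl_1$.

\emph{Step 3: obtain all higher degrees.}
By Step 2, $\fl_k$ is invariant under the identity component of $GL(E_i)$. The multiples of the orbit of $h_1^k\partial_1$ include $(u\cdot h)^kv$ for an open set of pairs $(u,v)\in E_i^2$, and these span the homogeneous fields. It thus suffices to show $h_1^k\partial_1\in\fl_k$. The case $k=2$ is known, and $[h_1^2\partial_1,h_1^k\partial_1]=(k-2)h_1^{k+1}\partial_1$. Only $k=3$ remains. If $\dim E_i\ge2$, use
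\[
[h_1^2\partial_2,\ h_1h_2\partial_1+h_2^2\partial_2]=h_1^3\partial_1.
\]

If $\dim E_i=1$, the function $u=f_i''$ is nonconstant with values in $[m,L]$. The functions $u,u',u''$ are linearly independent. Indeed, a bounded solution on $\R$ of a nontrivial homogeneous constant-coefficient equation of order at most two is constant or changes sign. By analyticity, the vectors $(u^{(r)},u^{(r+1)},u^{(r+2)})(x)$, $r\ge0$, span $\R^3$. Some combination $V$ of constants and the fields $\partial_1^r\nabla f$, $r\ge0$, therefore has $E_i$-component $h_1^3+O(h_1^4)$. Since $u$ is nonconstant, a suitable $r\ge1$ also gives a field $W=(h_1+O(h_1^2))\partial_1$ in $\mathfrak g$. Then $[W,V]\in\mathfrak g$ has leading term $2h_1^3\partial_1$.

\emph{Step 4: prescribe the length.}
Fix an integer $k_0>L/m$. By Steps 1--3 and compactness, there is $\ell$ such that the brackets of length at most $\ell$ span the split $(J+k_0)$-jets at every point of $2B$.

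Let $U$ be a homogeneous field on $E_i$ of degree $k\le J$. Write $U=\partial_1^{k_0}U'$, with $U'$ homogeneous of degree $k+k_0$ on $E_i$. On fields of that degree, the bracket with $h\mapsto\nabla^2f(x)h$ is an invertible operator $\mathcal T$, since its eigenvalues are at least $(k+k_0)m-L>0$. Choose a combination $V$ of brackets of length at most $\ell$ with leading term $\mathcal T^{-n}U'$. Then
$\partial_1^{k_0}\operatorname{ad}^n_{\nabla f-\nabla f(x)}V$
has leading term $U$ and is a combination of brackets with lengths in $[n,n+\ell+k_0]$. The jets of these fields span $\cJ$.
\end{proof}

\section{Proof of the decay at polynomial frequencies}
\label{app:window}
Regard $\R^d$ as a subspace of $\R^D$, and let $F$ be a smooth vector field on $\R^D$. For a path $w=(z_0,\dots,z_\ell)$, let $\Theta_w$ be the composition of the $\ell$ maps $a\mapsto a+\alpha F(a)+\alpha\xi(z_j)$, $j<\ell$. Write $\Theta_k$ for the map of the path $(Z_0,\dots,Z_k)$. Brackets are now formed with drift $F$.

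\begin{lemma}[Fourier decay from brackets]
\label{lem:decay}
Let $\mathcal K\subset\R^D$ be compact and $0<A_1\le A_2$. Suppose that, for every $a\in\mathcal K$ and $\lambda\in[A_1,A_2]$, the brackets whose types satisfy $j/2<\lambda<i+j$ span $\R^D$ at $a$. Then, uniformly in $z$ and $\alpha^{-A_1}\le|\theta|\le\alpha^{-A_2}$,
\[
\E_z\sup_{a\in\mathcal K}\bigl|\E_z[e^{\ii\theta\cdot\Theta_{n_0}(a)}\mid Z_{n_0}]\bigr|=O(\alpha^\infty).
\]
\end{lemma}

\begin{proof}
Since $\alpha n_0\to0$, we may assume that $F$ has compact support. For $k\le n_0$, we have $\Theta_k-\id=O(\alpha k)$ in every $C^r$ norm. Composition with $\Theta_k^{\pm1}$ is therefore uniformly bounded on each Sobolev space $H^r$, $r\in\mathbb Z$, and has norm at most $1+C\alpha k$ on $L^2$. In this proof, $\norm{\cdot}$ is the $L^2(\R^D)$ norm.

\emph{Step 1: set up a contradiction.}
It suffices to show that $\E_z[e^{\ii\theta\cdot\Theta_{n_0}(a)}\sigma(Z_{n_0})]=O(\alpha^\infty)$ uniformly in $a,z,\theta$ and measurable $\sigma$ with $|\sigma|\le1$. Indeed, a suitable $\sigma$ produces the absolute value. A net of mesh $\alpha^{N+A_2}$, with $N$ arbitrary, then handles the supremum over $a$.

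Suppose that this expectation exceeds a fixed power of $\alpha$ in modulus along a sequence $\alpha\to0$. Passing to a subsequence, assume that $a\to a_0$ and $\tau:=|\theta|=\alpha^{-\lambda+o(1)}$. Choose brackets $V_1,\dots,V_D$ as in the hypothesis that form a basis at $a_0$. Let $\chi$ be a cutoff equal to one near $a_0$ and supported where they remain a basis. Define
\[
u_0(a,z)=\chi(a)e^{\ii\theta\cdot a}\sigma(z),\qquad
u_k(a,z)=\E_zu_0(\Theta_k(a),Z_k),\qquad
N_k=\sup_z\norm{u_k(\cdot,z)}.
\]
Then $N_{k+1}\le(1+C\alpha)N_k$, and $\norm{u_k(\cdot,z)}_{H^r}\le C_r\tau^r$ for $k\le n_0$ and $r\in\mathbb Z$. Since $|\nabla u_{n_0}|\le C\tau$, our assumption bounds $N_{n_0}$ below by a fixed power of $\alpha$. The same then holds for every $N_k$ with $k\le n_0$.

Fix a small $\varepsilon>0$, and put $s=\alpha^{3\varepsilon}/\tau$ and $\bar\ell=\lfloor\alpha^{-1+24\varepsilon}\rfloor$. For each chosen bracket, the inequalities $j/2<\lambda<i+j$ provide an integer $\ell$ with
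\begin{equation}
(2\ell\alpha)^i(\alpha\sqrt\ell)^j=(1+o(1))s,\qquad \ell\to\infty,\qquad\ell=o(\bar\ell).
\label{eq:tune}
\end{equation}

\emph{Step 2: find a nearly constant martingale.}
There is $k\in[\bar\ell,n_0]$ with $N_k\ge(1-\alpha^{12\varepsilon})N_{k-\bar\ell}$, since otherwise $N_{n_0}=O(\alpha^\infty)$. Choose $z_*$ such that $v=u_k(\cdot,z_*)$ satisfies $\norm v\ge(1-2\alpha^{12\varepsilon})N_{k-\bar\ell}$. Since $\norm v$ is at least a fixed power of $\alpha$, interpolation with the $H^{r}$ and $H^{-r}$ bounds for large $r$ gives
\begin{equation}
\norm v_{H^2}\le\alpha^{-\varepsilon}\tau^2\norm v,
\qquad
\norm{\nabla v}\ge\alpha^{\varepsilon}\tau\norm v.
\label{eq:frequency}
\end{equation}
The second bound also uses $\norm v^2\le\norm v_{H^1}\norm v_{H^{-1}}$.

Under $\Pp_{z_*}$, the functions $M_r=u_{k-r}(\Theta_r(\cdot),Z_r)$, $0\le r\le\bar\ell$, form an $L^2$-valued martingale. It satisfies $M_0=v$ and $\norm{M_r}\le(1+C\alpha\bar\ell)N_{k-\bar\ell}$. Hence
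\[
\E\norm{M_r-v}^2=\E\norm{M_r}^2-\norm v^2\le C\alpha^{12\varepsilon}\norm v^2.
\]
Write $u\approx u'$ if $\norm{u-u'}\le C\alpha^{5\varepsilon}\norm v$. For each $r$, we have $M_r\approx v$ with probability $1-o(1)$.

\emph{Step 3: construct closed noise paths.}
Fix one of the chosen brackets and its $\ell$. Put $v_r=u_{k-r\ell}$, and let $r_0$ be a large fixed integer. For $r\ge1$, the segment $(Z_{r\ell},\dots,Z_{(r+1)\ell})$ is within $o(1)$ of a stationary segment in total variation. By Step 2 and a change of variables, a stationary segment $w=(z_0,\dots,z_\ell)$ has the following properties with probability $1-o(1)$:
\begin{itemize}
\item[(i)] $v_{r+1}(\Theta_w(\cdot),z_\ell)\approx v_r(\cdot,z_0)$ for $1\le r\le r_0$;
\item[(ii)] for $1\le r\le r_0$, some path map $\Theta$ of length $r\ell$ satisfies $v_r(\Theta(\cdot),z_0)\approx v$;
\item[(iii)] the partial sums $S_q(w)=\sum_{j<q}\xi(z_j)$ satisfy $|S_\ell|+\ell^{-1}\sum_{q\le\ell}|S_q|\le\sqrt\ell\log\ell$.
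\end{itemize}
Property (iii) follows from $\E|S_q|\le C\sqrt q$.

Sample the endpoints $(z,z')$ of a stationary segment. Given them, sample independent bridges $w_0,\dots,w_d$ from $z$ to $z'$ and a bridge $w'$ from $z'$ to $z$. The laws of $(z,z')$ and $(z',z)$ are both within $o(1)$ of $\pi\otimes\pi$. Thus, with probability $1-o(1)$, all these bridges are defined and satisfy (i)--(iii).

After $\ell^{1/4}$ steps are deleted at each end, a stationary segment is independent of its endpoints up to $o(1)$ in total variation. The Markov chain central limit theorem $S_\ell/\sqrt\ell\Rightarrow\mathcal N(0,\Sigma_M)$ \cite[Chapter~17]{MT} therefore shows that the vectors $S_\ell(w_q)/\sqrt\ell$, $0\le q\le d$, converge jointly to independent Gaussians. Fix a small $\varepsilon_0>0$. Since $\Sigma_M\succ0$, with probability bounded away from zero each vector
\[
e_q'=(S_\ell(w_q)-S_\ell(w_0))/\sqrt\ell,\qquad1\le q\le d,
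\]
is within $\varepsilon_0$ of the coordinate vector $e_q$. Fix bridges with all these properties.

\emph{Step 4: take commutators.}
Let $G_q=\Theta_{w'}\circ\Theta_{w_q}$. Property (iii) and Gronwall's inequality give, in every $C^r$ norm,
\[
G_0=\id+2\ell\alpha(F+o(1)),
\qquad
G_0^{-1}G_q=\id+\alpha\sqrt\ell\,(e_q'+o(1)).
\]
In the second formula, the drift contributes $O(\alpha^2\ell^{3/2}\log\ell)=o(\alpha\sqrt\ell)$.

Suppose that $G=\id+tU$ and $G'=\id+t'U'$, where $t,t'\to0$ and $U,U'$ are bounded in every $C^r$. The identity $GG'-G'G=t(U\circ G'-U)-t'(U'\circ G-U')$ shows that their commutator is $\id+tt'(\pm[U,U']+o(1))$ in every $C^r$. By \eqref{eq:tune}, our bracket $V_l$ therefore corresponds to a word $W$ in the $G_q^{\pm1}$ such that
\begin{equation}
W=\id+s\tilde V_l,\qquad
\norm{\tilde V_l\mp V_l}_\infty\le C\varepsilon_0,\qquad
\norm{\tilde V_l}_{C^1}\le C.
\label{eq:word}
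\end{equation}
This word has bounded length, and its exponents sum to zero.

Put $\tilde v_r=v_{2r}(\cdot,z)$. Property (i) gives $\tilde v_{r+1}\circ G_q\approx\tilde v_r$ and $\tilde v_r\circ G_q^{-1}\approx\tilde v_{r+1}$. Take $r$ one larger than the length of $W$, and $r_0=4r$. Applying the letters of $W$ one at a time gives $\tilde v_r\circ W\approx\tilde v_r$. By (ii), $v\circ\Theta^{-1}W\Theta\approx v$ for a map $\Theta$ that is $o(1)$-close to the identity with all derivatives. The conjugate $\Theta^{-1}W\Theta$ still has the form \eqref{eq:word}.

\emph{Step 5: conclude.}
For every $l\le D$, we now have $v\circ(\id+s\tilde V_l)\approx v$. Taylor's formula gives
\[
s\norm{\tilde V_l\cdot\nabla v}\le C\alpha^{5\varepsilon}\norm v+Cs^2\norm v_{H^2}.
\]
For small $\varepsilon_0$, the fields $\tilde V_l$ are uniformly a basis on the support of $v$. Summing over $l$ and using \eqref{eq:frequency} yields $\alpha^{4\varepsilon}\le C\alpha^{5\varepsilon}$, a contradiction.
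\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
A split field $V$ induces the field $a\mapsto j_0(V\circ a)$ on $\cJ$. This correspondence preserves brackets and constants, and the induced field equals $j_xV$ at $a=j_x\id$. The jets $j_x\Phi_{0,k}$ follow the recursion of Lemma~\ref{lem:decay}, with $F$ induced by $-\nabla f$. Take $\mathcal K=\{j_x\id:x\in2B\}$ and $A_J=\ell_J+2$. For $\lambda\ge A_J$, Lemma~\ref{lem:brackets} with $n=\lfloor\lambda\rfloor+1$ supplies spanning brackets with $\lambda<i+j<2\lambda$. This proves (a).

For (b), work on $\R^d$ with $r=\lceil A\rceil$. The brackets $\operatorname{ad}^r_{\nabla f}\partial_k$ have type $(r,1)$ and equal $\pm H^re_k$ at the origin. They span on a small closed ball $\mathcal K$ around it. Condition on $(X_0,Z_0)$ in stationarity and apply Lemma~\ref{lem:decay}. The moment bounds give $\Pp(X_\alpha\notin\mathcal K)=O(\alpha^\infty)$.
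\end{proof}

\section{Proof of the high-frequency estimate}
\label{app:high}

\subsection{Conditioning outside short windows}
Fix $J\ge1$ and $A\ge1$. In this appendix, constants $C$ may depend on $J$ but not on $A$, $t$ or $n$. The stepsize is small in terms of $J$ and $A$. Put
\[
n_1=\lceil A\log(1/\alpha)/\alpha\rceil,\qquad T_1=\alpha n_1,\qquad\eta=e^{-5JLT_1}.
\]
On the two-sided stationary chain, factor the $i$th block of $n_1$ updates as $\chi_i\circ\omega_i$, where
\[
\omega_i=\Phi_{in_1,\,in_1+n_0},\qquad\chi_i=\Phi_{in_1+n_0,\,(i+1)n_1}.
\]
Let $\cG$ be generated by the states outside the open windows $(in_1,in_1+n_0)$. Given $\cG$, the maps $\chi_i$ are fixed and the maps $\omega_i$ are independent.

Let $\zeta\in\cJ$ be an independent vector with a smooth density supported in the unit ball. Let $h_i^0$ be the supremum, over $x\in2B$ and over $\cJ$, of the conditional density of $j_x\omega_i+\eta\zeta$. It depends only on the endpoints of the window. Put $h_i=C_0(1+h_i^0)$, where $C_0$ is large enough to absorb the constants in Lemma~\ref{lem:move}.

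Bound $h_i^0$ by Fourier inversion. Use the trivial estimate for $|\theta|\le\alpha^{-A_J}$, Proposition~\ref{prop:window}(a) up to $\eta^{-2}$, and the smoothness of $\zeta$ beyond that. This gives $\E[h_i\mid Z_{in_1}]\le\alpha^{-C_J}$ with $C_J=A_J\dim\cJ+1$. By the Markov property, any $r$ consecutive windows satisfy
\begin{equation}
\E\prod_ih_i\le\alpha^{-C_Jr}\le e^{C_JrT_1/A}.
\label{eq:cost}
\end{equation}

\subsection{Moving a random perturbation through a block}
For $c\in\cJ$, let $\fb_c=\id+c$. Fix $r_*>0$ such that $\norm c_{C^1(2B)}\le1/2$ whenever $|c|\le2r_*$. Let $\fb$ and $\fb'$ be the maps obtained by taking $c$ uniform in the balls of radius $r_*$ and $2r_*$, independently of each other and of the chain.

\begin{lemma}[One-block domination]
\label{lem:move}
For $x\in2B$ and nonnegative measurable functions $U$ on $\cJ$ and $u$ on $\R^d$,
\begin{align}
\E[U(j_x(\fb\circ\chi_i\circ\omega_i))\mid\cG]&\le h_i\,\E[U(j_x(\fb'\circ\chi_i\circ\fb))\mid\cG],
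\label{eq:backward}\\
\int_B\E[u(\omega_i\circ\chi_{i-1}(y))\mid\cG]\dd y&\le h_i\int_Bu(y)\dd y.
\label{eq:forward}
\end{align}
\end{lemma}

\begin{proof}
For $a\in\cJ$ near $j_x\id$, put $G_a(c)=j_0(\fb_c\circ\chi_i\circ a)$. This map is affine in $c$, with coefficients uniformly Lipschitz in $a$. Its linear part is inverted by composing with the Taylor polynomial of $(\chi_i\circ a)^{-1}$. By \eqref{eq:flow}, the inverse has norm at most $Ce^{4JLT_1}$.

For $|e|\le\eta$, the affine map $G_{a+e}^{-1}G_a$ is therefore $o(1)$-close to the identity. It sends the ball of radius $r_*$ into the ball of radius $2r_*$, with Jacobian at least $1/2$. Hence
\[
\int_{|c|\le r_*}U(G_a(c))\dd c\le2\int_{|c|\le2r_*}U(G_{a+e}(c))\dd c.
\]
Take $a=j_x\omega_i$ and $e=\eta\zeta$, and average. The conditional law of $a+e$ has density at most $h_i^0$ and is supported within $o(1)$ of $j_x\id$. The density of $j_x\fb$ is bounded below on a fixed neighborhood of $j_x\id$. This proves \eqref{eq:backward}.

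For \eqref{eq:forward}, let $G=\omega_i\circ\chi_{i-1}$ and $e\in\R^d$ with $|e|\le\eta$. By \eqref{eq:flow}, the map $y\mapsto G^{-1}(G(y)-e)$ is $o(1)$-close to the identity in $C^1(B)$. Thus
\[
\int_Bu(G(y))\dd y\le2\int_{2B}u(G(y)+e)\dd y.
\]
Take for $e$ the constant term of $\eta\zeta$. Then $G(y)+e$ has conditional density at most $Ch_i^0$. Since $G(B)\subset B$, we may assume that $u$ vanishes outside $B$, and the claim follows.
\end{proof}

Let $\Psi$ be the composition of $r$ consecutive blocks, numbered $1,\dots,r$, and put $\mathsf H=h_1\cdots h_r$. The jet of a composition is determined by the jets of its factors. We may therefore apply \eqref{eq:backward} to the last block while conditioning on all other factors, and then to each earlier block in turn. For $x\in2B$, this gives
\begin{equation}
\begin{gathered}
\E[U(j_x(\fb\circ\Psi))\mid\cG]\le\mathsf H\,\E[U(j_x(\tilde\Psi\circ\fb))\mid\cG],\\
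\tilde\Psi=\fb_r'\circ\chi_r\circ\dots\circ\fb_1'\circ\chi_1.
\end{gathered}
\label{eq:transport}
\end{equation}
The $\fb_i'$ are independent copies of $\fb'$, so $\fb$ is independent of $(\tilde\Psi,\cG)$. Each factor $\fb_i'\circ\chi_i$ maps $2B$ into itself, has Lipschitz constant at most $1/2$, and has bounded derivatives. The chain-rule induction following \eqref{eq:flow} shows that each derivative of $\tilde\Psi$ is bounded on $2B$, uniformly in $r$. Also, $\norm{(D\tilde\Psi)^{-1}}\le e^{3LrT_1}$.

\subsection{A many-point estimate}
Let $w(x,\cdot)=\psi_t*v_x$, where $v_x(y)$ is real, jointly measurable and bounded by one. Then $|w|\le C$ and $|\nabla_yw|\le Ct$. Since $\hat\psi_t$ vanishes for $|\theta|\le t/2$, for every $N$ we can write $w=\Delta_y^Nw_N$ with $|w_N|\le C_Nt^{-2N}$.

Let $J=80q$ for an integer $q$, and put $\delta=1/\lceil t^{2/J}\rceil$. For an axis-parallel cube $S$ and a map $G$, define $F_S(G)=|S|^{-1}\int_Sw(x,G(x))\dd x$.

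\begin{lemma}[Random polynomials rarely correlate]
\label{lem:multi}
Let $t$ be large, and let $I$ be a cube of side $\delta$ that meets $B$. Let $\tilde\Psi$ be a fixed smooth map on $2B$ with $\norm{(D\tilde\Psi)^{-1}}\le t^{1/10}$. Then
\[
\Pp\bigl(|F_I(\tilde\Psi\circ\fb)|>C\delta\bigr)\le Ct^{d-q/10},
\]
where $C$ depends on $\tilde\Psi$ only through upper bounds for its derivatives.
\end{lemma}

\begin{proof}
Divide $I$ into $\delta^{-d}$ cubes of side $\delta^2$. Call such a cube $S$ bad if $|F_S(\tilde\Psi\circ\fb)|>\delta$. Call two cubes separated if their projections to every coordinate axis are at least $\delta^2$ apart. If there are no $q$ pairwise separated bad cubes, then the bad cubes occupy at most a fraction $3dq\delta$ of $I$, and $|F_I|\le C\delta$.

Fix pairwise separated cubes $S_1,\dots,S_q$. Dominate the density of $c$ by a smooth function $\varpi\ge0$ supported in $|c|<2r_*$. Then $\E\prod_lF_{S_l}^2$ is at most the average, over $x_{2l-1},x_{2l}\in S_l$, of
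\begin{equation}
\int\prod_{i=1}^{2q}w\bigl(x_i,\tilde\Psi(\fb_c(x_i))\bigr)\varpi(c)\dd c.
\label{eq:moment}
\end{equation}
The configurations in which every pair $(x_{2l-1},x_{2l})$ is within $t^{-1/10}$ in some coordinate have proportion at most $(2dt^{-1/10}\delta^{-2})^q$.

In any other configuration, some pair differs by more than $t^{-1/10}$ in every coordinate. Relabel it as $(x_1,x_2)$. The split polynomials
\[
c^{(k)}(x)=e_k\prod_{i=2}^{2q}\bigl(e_k\cdot(x-x_i)\bigr),\qquad1\le k\le d,
\]
have bounded coefficients and vanish at $x_2,\dots,x_{2q}$. Moreover, $c^{(k)}(x_1)=\sigma_ke_k$ with $|\sigma_k|\ge t^{-1/10}\delta^{4q}\ge C^{-1}t^{-1/5}$.

In \eqref{eq:moment}, translate $c$ by $\sum_ks_kc^{(k)}$ and average over $s\in\R^d$ against a fixed smooth compactly supported density. Only $\varpi$ and the factor with $i=1$ change. For fixed $c$, the $s$-integral has the form $\int w(x_1,G(s))a(s)\dd s$. Here $a$ has compact support and bounded derivatives. On that support, $G$ has bounded derivatives and $\norm{(DG)^{-1}}\le Ct^{3/10}$.

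Substitute $w=\Delta_y^Nw_N$ and integrate by parts $2N$ times. Each integration costs at most the square of the last bound, so the integral is $O(t^{-2N}t^{6N/5})$. Taking $N$ large gives $\E\prod_lF_{S_l}^2\le Ct^{-q/10}\delta^{-2q}$.

Markov's inequality and a union bound over the cubes now bound the required probability by $Ct^{-q/10}\delta^{-(d+4)q}$. Since $\delta^{-q}\le Ct^{1/40}$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:high}}
Given $K$, set
\[
\kappa=\min\Bigl\{\frac1{60L},\frac1{2K}\Bigr\},\quad
j_1=\Bigl\lceil\frac2{m\kappa}\Bigr\rceil,\quad
D_1=dj_1^d,\quad q=10(2D_1+d+1),\quad J=80q.
\]
Let $A\ge2/\kappa$ be large and $t\ge\alpha^{-A^2}$. Then $T_1\le(2/A)\log t$, so some integer $r$ satisfies $\kappa\log t\le rT_1\le2\kappa\log t$. Let $\Psi=\Phi_{-rn_1,0}$. It has Lipschitz constant at most $t^{-m\kappa}$, and the map $\tilde\Psi$ in \eqref{eq:transport} satisfies the hypothesis of Lemma~\ref{lem:multi}.

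\emph{Step 1: estimate the last $r$ blocks.}
Put $\Lambda(x)=\norm{\Law(\Psi(x)\mid\cG)*\psi_t}_1$, which is $Ct$-Lipschitz in $x$. Let $v_x$ be the sign of the function inside the norm. The corresponding $w$ is fixed given $\cG$, and
\[
\int_I\Lambda=|I|\,\E[F_I(\Psi)\mid\cG]
\]
for each cube $I$ of side $\delta$ that meets $B$. Let $x_I$ be its center.

Consider the event that all Taylor coefficients of $c=\fb-\id$ at $\Psi(x_I)$ of order below $j_1$ are at most $t^{-2}$ in modulus. There are at most $D_1$ such coefficients. Given the whole chain, this event has probability at least $C^{-1}t^{-2D_1}$. On it, $|\fb\circ\Psi-\Psi|\le Ct^{-2}$ on $I$, because the higher terms contribute at most $Ct^{-m\kappa j_1}$. Hence $F_I(\fb\circ\Psi)=F_I(\Psi)+O(1/t)$ on this event.

Replacing $\fb\circ\Psi$ or $\tilde\Psi\circ\fb$ by its Taylor polynomial at $x_I$ changes $F_I$ by $O(t\delta^{J+1})=O(1/t)$. We may therefore apply \eqref{eq:transport} at $x_I$, followed by Lemma~\ref{lem:multi}. For a sufficiently large constant $C'$,
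\[
\Pp(|F_I(\Psi)|>C'\delta\mid\cG)\le Ct^{2D_1}\,\mathsf H\,t^{d-q/10}=C\mathsf H/t.
\]
Summing over a grid of cubes that covers $B$, and using $\mathsf H\ge1$, gives
\begin{equation}
\int_B\Lambda\le C\mathsf H\delta.
\label{eq:Lambda}
\end{equation}

\emph{Step 2: control the entrance point.}
Suppose that $e^{K\alpha n}\ge t$, so that $rn_1\le n$. Let $U$ be uniform on $B$ and independent of the chain, and put $X'=\Phi_{-n,-rn_1}(U)$. Given $\cG$, the pair $(U,X')$ is independent of $\Psi$. Convexity of the norm gives
\[
\frac1{|B|}\int_B\norm{\nu_{n,x}*\psi_t}_1\dd x\le\E\Lambda(X').
\]
Define $X''$ in the same way as $X'$, but keep at most the last $\lceil2\log t/(m\alpha)\rceil$ updates before time $-rn_1$. Then $|X'-X''|\le Ct^{-2}$.

The retained composition consists of maps $\omega_i\circ\chi_{i-1}$ and at most two leftover pieces, each of at most $n_1$ updates. By \eqref{eq:flow}, a leftover piece multiplies a density bound by at most $e^{2dLT_1}\le t^{C/A}$. By \eqref{eq:forward}, $X''$ has conditional density at most $Ct^{C/A}\mathsf H'$ on $B$, where $\mathsf H'$ is the product of the corresponding $h_i$. Equation~\eqref{eq:cost} gives $\E[\mathsf H\mathsf H']\le t^{C/A}$. Combining this with \eqref{eq:Lambda},
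\[
\E\Lambda(X')\le\E\Lambda(X'')+C/t\le Ct^{C/A-2/J}.
\]
Taking $A$ large proves \eqref{eq:high-finite} with $c_K=1/J$ and $A_*=A^2$.

\emph{Step 3: transfer to stationarity.}
Letting $n\to\infty$ and using contraction gives the $L^1$ bound in \eqref{eq:high-stat}. For large $n$, the stationary iterate at time $-rn_1$ is also within $Ct^{-2}$ of $X''$, whose density is at most $Ct^{C/A}$. Every ball of radius $1/t$ therefore has $\mu$-measure at most $Ct^{C/A-d}$. It follows that $\norm{\mu*\psi_t}_\infty\le Ct^{C/A}$, which is at most $t^\varepsilon$ when $A$ is large. \qed

\section{Matching lower bound and the excluded objectives}
\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $f''=2-\cos x\in[1,3]$ is nonconstant, $x_\star=0$ and $H=1$. Let $\bar Y_\alpha$ be the scaled stationary iterate for the objective $x^2/2$, driven by the same noise. Seo \cite{Seo} verifies \eqref{eq:noise} for this noise and proves
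\[
\E\sin\bar Y_\alpha=\tfrac38e^{-5/8}\sqrt\alpha+O(\alpha).
\]
Since $|f'(x)-x|\le|x|^3/6$, joint stationarity gives
\[
\E|Y_\alpha-\bar Y_\alpha|\le(1-\alpha)\E|Y_\alpha-\bar Y_\alpha|+\alpha^2\E|Y_\alpha|^3/6.
\]
Thus $\E|Y_\alpha-\bar Y_\alpha|=O(\alpha)$, and $\E\sin Y_\alpha$ has the same expansion. The sine has mean zero under $\gamma$, so the total-variation distance is at least $\frac12|\E\sin Y_\alpha|$.
\end{proof}

Suppose now that \eqref{eq:nonquad} fails for a unit vector $v$ and an eigenvalue $\lambda$. Take independent noise with independent Rademacher coordinates in an orthonormal basis containing $v$. Then $v\cdot(X_\alpha-x_\star)$ has the law of
\[
\alpha\sum_{j\ge0}(1-\lambda\alpha)^j\eta_j.
\]
The conclusion of Theorem~\ref{thm:main} would make this Bernoulli convolution absolutely continuous for every parameter near one, which to our knowledge is open. The bound \eqref{eq:high-stat} would also give it power Fourier decay. Such decay fails when the parameter is the reciprocal of a Salem number \cite[Section~5]{PSS}. Extending Proposition~\ref{prop:high} to any one of these objectives would therefore show that Salem numbers do not accumulate at one.

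\end{document}
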